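# A Short Convergence Proof for the Extremal Flows Routing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The extremal flows (EF) algorithm of Cantor and Gerla minimizes the average delay $(1/\gamma)\sum f_i/(C_i-f_i)$ of a packet-switched network. Their theorem says that the flows converge to the optimum, and their proof adds that the master problems need not be solved exactly.

We prove the theorem by applying one elementary inequality twice. We assume a starting flow of finite delay, and that each master problem achieves at least a fixed fraction of the improvement of a line search. Exact solutions always do so. The proof needs no trial step, bound on second derivatives, or subsequence, and it gives an explicit error bound.

The simplification concerns the theorem with inexact master problems included, and it uses the form of the delay function. For exact master problems alone, a known counting argument is at least as short.

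## I. INTRODUCTION

The EF algorithm [1] alternates between a shortest route computation and a master problem, which minimizes the delay over the convex hull of a few stored flows. It refines the Frank–Wolfe method [2], known in routing as flow deviation [3]. Algorithms of this kind are now called simplicial decomposition or fully corrective methods [4], [5].

When every master problem is solved exactly, convergence follows by counting the possible sets of stored flows [5]. In practice the master iterations are cut short, and Cantor and Gerla assert convergence in that case too. Counting does not reach this case. The usual proofs that do reach it take a small trial step toward the shortest route flow. They control this step by a smoothness estimate [1], [2], [6], [7] or by passing to a convergent subsequence [8]. Since the delay is infinite at capacity, the step must also be kept feasible.

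In this paper we look instead at the *best* point in the direction of the shortest route flow, which is automatically feasible. If it improves the delay only slightly, then its arc lengths differ from the current ones by factors close to 1. Its optimality condition therefore nearly holds at the current flow, where it becomes the stopping test of the algorithm. Section VI compares this argument with the earlier ones and credits its ingredients.

## II. THE ROUTING PROBLEM

Consider a directed network with $NA$ arcs, capacities $C_i>0$, and given traffic requirements. Let $F_a$ be the set of arc flow vectors obtained by dividing each requirement among loopless routes. It is a compact convex set of nonnegative vectors. Problem (2) of [1] is the following.

**Minimize:**
$$T(f)=\frac1\gamma\sum_{i=1}^{NA}\frac{f_i}{C_i-f_i}. \tag{1}$$

**Constraint:** $f\in F=\{f\in F_a : f_i<C_i \text{ for all } i\}$.

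Here $\gamma>0$ is the throughput. Rescaling $T$ does not change the flows, so we take $\gamma=1$. We set $T=+\infty$ on $F_a\setminus F$. Then $T:F_a\to[0,\infty]$ is continuous and attains its minimum on every nonempty closed subset. We assume $F\ne\emptyset$ and let $f^*$ be any optimal flow.

The *length* of arc $i$ at $f\in F$ is
$$l_i(f)=\frac{\partial T}{\partial f_i}=\frac{C_i}{(C_i-f_i)^2}.$$
A *shortest route flow*, or *extremal flow*, for positive lengths $l$ sends each requirement along one shortest route. It minimizes $l\cdot v$ over $v\in F_a$, because $l\cdot v$ is the sum, over all routes, of traffic times route length.

## III. THE EF METHOD

### A. The Algorithm

The first master problem, started from a feasible flow, yields $f^1\in F$. At iteration $n$, the flow $f^n$ is stored as a convex combination of a set of extremal flows, called the basis.

**Pivot step.** Reduce the basis to at most $NA+1$ members, leaving $f^n$ unchanged.

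**Subproblem.** Find a shortest route flow $\varphi^n$ for the lengths $l(f^n)$.

**Stopping rule.** Stop if $\theta^n<\epsilon$, where
$$\theta^n=l(f^n)\cdot(f^n-\varphi^n)=\max_{v\in F_a}\,l(f^n)\cdot(f^n-v)\ \ge 0. \tag{2}$$

**Master problem.** Add $\varphi^n$ to the basis, and obtain $f^{n+1}$ by minimizing $T$ over the convex hull of the basis.

Convergence refers to the infinite sequence obtained by ignoring the stopping rule.

### B. Accuracy of the Master Problem

Let $z^n$ minimize $T$ on the segment $[f^n,\varphi^n]$. Since $T(z^n)\le T(f^n)<\infty$, we have $z^n\in F$. Put
$$\delta_n=\sqrt{T(f^n)-T(z^n)}.$$
We require only that $f^{n+1}\in F$ and that, for some fixed $\eta\in(0,1]$,
$$T(f^n)-T(f^{n+1})\ \ge\ \eta\,\delta_n^2\qquad(n\ge1). \tag{3}$$

The hull searched by the master problem contains $f^n$ and $\varphi^n$, whichever flow the pivot has removed. Hence **the EF algorithm as stated in [1] satisfies (3) with $\eta=1$**. So does any master routine that first searches the segment and then makes any number of descent steps.

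No accuracy condition is stated in [1]. Some condition is needed, since a routine that always returned $f^n$ would make no progress. We take (3) as the meaning of an inexact solution, and make no claim for truncated routines that violate it.

## IV. CONVERGENCE OF THE EF ALGORITHM

### A. Comparison of Two Flows

**Fact:** Let $f,g\in F$ and $u_i=(g_i-f_i)/(C_i-f_i)$. Then
$$l_i(f)=(1-u_i)^2\,l_i(g) \tag{4}$$
and
$$T(g)-T(f)\ \ge\ l(f)\cdot(g-f)+\sum_i u_i^2. \tag{5}$$

**Proof:** We have $1-u_i=(C_i-g_i)/(C_i-f_i)$, which gives (4). Put $w_i=C_i/(C_i-g_i)\ge1$. Arc $i$ contributes $w_iu_i$ to $T(g)-T(f)$ and $w_iu_i(1-u_i)$ to $l(f)\cdot(g-f)$. The difference is $w_iu_i^2\ge u_i^2$. Q.E.D.

### B. The Theorem

**Theorem:** Apply the EF algorithm to problem (1) from a flow in $F$, solving the master problems exactly or, more generally, so that (3) holds. Then the optimal flow $f^*$ is unique, and $f^n\to f^*$. More precisely,
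$$T(f^n)-T(f^*)+\sum_i\Big(\frac{f_i^n-f_i^*}{C_i}\Big)^2\ \le\ \theta^n\ \le\ \big(1+2T(f^n)\big)^2\,\delta_n\ \longrightarrow\ 0. \tag{6}$$

**Proof:** By (3), the nonnegative sequence $T(f^n)$ is nonincreasing, and so $\delta_n\to0$. This gives the limit in (6). To prove the two inequalities, we drop the index $n$.

The first is (5) with $g=f^*$, combined with (2) and $C_i-f_i\le C_i$.

For the second, note that the derivatives of $T$ at $z$ toward $f$ and toward $\varphi$ are nonnegative:
$$l(z)\cdot z\le l(z)\cdot f,\qquad l(z)\cdot z\le l(z)\cdot\varphi. \tag{7}$$
The Fact, applied to the pair $(z,f)$, gives
$$\delta^2\ \ge\ l(z)\cdot(f-z)+\sum_iu_i^2,\qquad l_i(z)=(1-u_i)^2\,l_i(f).$$
By (7), it follows that $|u_i|\le\delta$ for every $i$ and that $l(z)\cdot(f-\varphi)\le\delta^2$. Flows are nonnegative, so for $\delta\le1$,
$$(1-\delta)^2\,l(f)\cdot f\ \le\ l(z)\cdot f\ \le\ l(z)\cdot\varphi+\delta^2\ \le\ (1+\delta)^2\,l(f)\cdot\varphi+\delta^2. \tag{8}$$
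The outer terms give $(1+\delta)^2\theta\le\delta^2+4\delta\,l(f)\cdot f$, and hence
$$\theta\le\big(1+4\,l(f)\cdot f\big)\,\delta.$$
This also holds for $\delta>1$, because $\theta\le l(f)\cdot f$. Writing $x_i=f_i/(C_i-f_i)$, we have $l(f)\cdot f=\sum_i(x_i+x_i^2)\le T(f)+T(f)^2$. This proves (6).

Since $T(f^n)\ge T(f^*)$, (6) gives $f^n\to f^*$. As $f^*$ was an arbitrary optimal flow, it is unique. Q.E.D.

In particular, for every $\epsilon>0$ the stopping rule is eventually met, and the delay is then within $\epsilon$ of the minimum.

## V. EXTENSIONS

The results of this section keep the hypotheses of the theorem. They are not needed for its proof.

### A. Rate of Convergence

Let $e_n=T(f^n)-T(f^*)$ and $K=(1+2T(f^1))^4$. By (3) and (6), $e_k-e_{k+1}\ge\eta e_k^2/K$. If $e_{n+1}>0$, then for all $k\le n$,
$$\frac1{e_{k+1}}-\frac1{e_k}\ \ge\ \frac{e_k-e_{k+1}}{e_k^2}\ \ge\ \frac\eta K.$$
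Summing gives $e_{n+1}\le K/(\eta n)$, which is also true if $e_{n+1}=0$. With $\gamma$ restored,
$$T(f^{n+1})-T(f^*)\ \le\ \frac{\big(1+2\gamma T(f^1)\big)^4}{\gamma\,\eta\,n}. \tag{9}$$
The network enters this bound only through its throughput and the delay $T(f^1)$.

### B. Propagation Delay

Suppose a linear term $p\cdot f$ with $p\ge0$ is added to $T$, so that $p_i$ is added to $l_i$. Inequality (5) is unchanged. Equation (4) was used only to obtain
$$(1-\delta)^2\,l_i(f)\le l_i(z)\le(1+\delta)^2\,l_i(f)\qquad(\delta\le1),$$
and these bounds survive the addition of $p_i$ to both lengths. The bound $l(f)\cdot f\le T(f)+T(f)^2$ also survives. The theorem and (9) therefore hold for this objective.

## VI. THE PRESENT PROOF VERSUS EARLIER PROOFS

### A. Comparison

1) *Descent estimates.* The proof in [1] bounds the second derivatives away from capacity and quotes a lower bound on the improvement per iteration. It then uses compactness and strict convexity to pass from delays to flows. Xu [6, Theorem 3.2] assumes a uniformly continuous gradient, which (1) lacks near capacity, and uses auxiliary step sizes and a lemma on recurrences. Carderera, Besançon, and Pokutta [7] handle barriers through generalized self-concordance. In Section IV there is no step size to choose or keep feasible, and the single inequality (5) controls both the change in the lengths and the distance to $f^*$.

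2) *Limit points.* An argument in the style of Zangwill [8] extracts a subsequence along which $f^n$ and $\varphi^n$ both converge. It checks that the limit lies below capacity, finds an improving step there if the limit is not optimal, and transfers that step back to the iterates. Strict convexity then identifies all limit points. This argument is also short, but it is indirect and gives no estimate. The present proof compares $f^n$ with $z^n$ and $f^*$ within one iteration, and uses compactness only for the existence of minimizers.

3) *Counting.* With exact master problems, $T(f^n)$ takes finitely many values, one for each possible basis, and it decreases strictly until the optimum is reached. This argument, associated with von Hohenbalken [5], even gives finite termination. We do not improve on it in that special case. It does not apply under (3), where the possible values no longer form a finite set.

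The three earlier approaches apply to broad classes of convex objectives. Ours depends on the form of (1), and does not cover the general costs discussed, outside the theorem, in [1, Section VIII].

### B. Sources of the Ideas

The bound $T(f^n)-T(f^*)\le\theta^n$ goes back to Frank and Wolfe [2]. Inequality (5) is an explicit form of strong convexity, and the summation in Section V-A is standard.

Using strong convexity to show that a small gain forces successive minimizers together is familiar from the analysis of bundle methods; see [9]. Controlling the relative changes of arc lengths is a standard device in approximation algorithms for multicommodity flow [10]. Bienstock and Raskina [11] showed that flow deviation itself yields such an approximation scheme. Zhao and Freund [12] obtained Frank–Wolfe bounds free of diameters and Lipschitz constants for logarithmically homogeneous barriers, a different class of objectives.

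Our contribution is the combination (7)–(8), which makes these ingredients into a direct proof of the EF theorem.

## VII. CONCLUSION

For the delay function (1), convergence of the EF algorithm from a feasible flow follows from two uses of inequality (5). The first shows that a small value of $\theta^n$ forces the flow close to the optimum. The second shows that a small line search improvement forces $\theta^n$ to be small. The same proof covers exact master problems and inexact ones satisfying (3), under any pivot rule that preserves the current flow.
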